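# The Degrees of Ordered Languages in Which All Computable Sets Can Be Learned from Text

Claude

*Autonomous unpublished manuscript*

**Abstract**

Merkle and Stephan studied learners that receive all positive $\Pi_k$-sentences true of the set to be learned. Over the language of arithmetic, such data make the class of all computable sets reliably learnable. We determine how complex the theory of a logical language containing the order of the natural numbers must be for this to happen.

An oracle computes the theory of some ordered language in which all computable sets are learnable from $\Pi_1$-texts if and only if it is high. For $\Pi_k$-texts with any $k\ge2$, and for texts containing all true positive sentences, the exact condition is that the oracle computes a cohesive set. We also obtain exact conditions for the context-sensitive sets and, in the case of reliable learning, for every uniformly computable family. No decidable ordered language suffices for the context-sensitive sets, whereas one suffices for the context-free sets. The lower bounds apply to noncomputable learners. The upper bounds are attained by computable reliable learners in specially constructed languages.

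*Key words:* Inductive Inference; Reliable Learning; Positive Formulae; Cohesive Sets; Decidable Theories.

## 1 Introduction

In Gold's model of inductive inference [10], a learner reads an enumeration of a set and has to converge to an index for it. The class of all computable sets cannot be learned in this way, however much computing power the learner has. The reason is that finitely many elements of an infinite set never rule out its proper subsets. If non-elements are presented as well, only a computational obstacle remains, and Adleman and Blum [1] showed that exactly the high oracles overcome it.

Merkle and Stephan [20] kept the data positive but made them more expressive. Their texts list the positive $\Pi_k$-sentences of a logical language that are true when a predicate symbol P denotes the set to be learned. They considered in particular reliable learners, which never converge to a wrong answer. With successor and order, $\Pi_1$-texts allow reliable learning of the ultimately periodic sets [20, proof of Theorem 6.4]. With addition and multiplication, they allow reliable learning of all computable sets [20, Theorem 8.1].

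So logical data can remove Gold's obstacle, and one would like to know how strong a language is needed. We answer this question for *ordered* languages, which contain $<$ and arbitrary further symbols. The strength of a language is measured by the Turing degree of its theory, that is, of its true sentences without P. The following table, proved as Theorem 7.3, states when an oracle $D$ computes the theory of some ordered language in which a class is learnable from $\Pi_k$-texts. The value $k=\omega$ stands for texts with sentences of all levels, and K is the halting problem.

| Class | $k=1$ | $2\le k\le\omega$ |
|---|---|---|
| context-free sets | always | always |
| context-sensitive sets | $D$ is high | $D'$ has PA degree relative to K |
| computable sets | $D$ is high | $D$ computes a cohesive set |

Each condition is necessary for arbitrary learners and sufficient for computable reliable ones. Some cohesive sets are not high [12]. Hence a second block of quantifiers lowers the required degree, while further blocks do not.

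The proofs have two main ingredients.

- In every ordered language, Cohen forcing for positive formulae is first-order definable. As a result, no reliable learner learns a set that infinitely often contains, and infinitely often omits, a sufficiently long interval. A sufficient length can be computed from the theory.
- We construct languages that store all recursively enumerable sets in the parities of certain positions, in a way that does not increase the degree of the theory. The set to be learned is then used to give a positive definition of parity. The learner can check this definition against its text.

The closest earlier results outside [20] concern learning via queries. Gasarch and Smith [9] showed that queries with addition and multiplication suffice for all computable functions. Gasarch, Pleszkoch and Solovay [8] showed that addition and order do not, and Gasarch and Hird [7] treated further decidable languages. Stephan [22] proved that queries with successor, order or addition do not reduce the oracle needed. Queries reveal non-membership, so these lower bounds depend on restricting the learner's computing power. Martin, Sharma and Stephan [19] compare the learning power of richer and poorer languages when texts and hypotheses can be translated.

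Our forcing is a variant of arithmetical forcing [6]. Soprunov [21] uses forcing over expansions of $(\mathbb N,<)$ for a different purpose, namely to obtain proper decidable expansions. Monotonicity is already used for a lower bound in [20, Theorem 8.1]. That argument repeatedly halves definable sets, which is not possible in every ordered language. The way in which domination and splitting combine in Section 7 has a set-theoretic counterpart in the block splitting of Kamburelis and Węglorz [13]. See [4] for analogies of this kind.

**Notation.** A set is a subset of $\mathbb N$, and a class is a collection of sets. We write $\varphi_e$ and $W_e$ for the $e$th partial computable function and the $e$th recursively enumerable set. The string of the first $n$ bits of a set $X$ is $X{\upharpoonright}n$. Words over a fixed finite alphabet are identified with numbers in length-lexicographic order, which gives a meaning to *context-free* and *context-sensitive* sets. A sequence $A_0,A_1,\dots$ is *uniformly $D$-computable* if $D$ decides whether $x\in A_e$, given $e$ and $x$.

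## 2 Reliable Learning in a Logical Setting

We use the setting of [20], but allow arbitrary interpreted symbols.

**Definition 2.1.** A *language* $\mathcal L$ consists of an effectively given list of function and relation symbols with fixed interpretations over $\mathbb N$, and one further unary predicate symbol P. Equality and all numerals $\overline n$ are always present. The interpretations need not be computable. The language is *ordered* if it contains $<$ with its usual meaning.

The *theory* $\mathrm{Th}(\mathcal L)$ is the set of true sentences without P. The language is *decidable* if its theory is computable. We write $\Psi[X]$ for the truth value of a sentence $\Psi$ when P denotes $X$.

A formula is *positive* if its only connectives are $\wedge$ and $\vee$. A positive sentence that is true of $X$ is true of every superset of $X$. We identify formulae with effectively chosen prenex forms and allow dummy quantifiers. Thus, for example, a $\Sigma_1$-sentence counts as a $\Pi_2$-sentence. Every sentence counts as a $\Pi_\omega$-sentence.

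**Definition 2.2.** Let $1\le k\le\omega$. A *$\Pi_k$-$\mathcal L$-text* for $X$ is a sequence that lists, possibly with pauses and repetitions, exactly the positive $\Pi_k$-sentences true of $X$.

An *unrestricted learner* maps finite sequences of sentences and pauses to numbers. A *learner* is a computable unrestricted learner. With the type of text understood, an unrestricted learner *learns* $X$ if on every text for $X$ it converges to some $e$ with $W_e=X$. It learns a class if it learns every member. It is *reliable* if it changes its output infinitely often on every text for every set that it does not learn.

**Remark 2.3.** Adding a relation symbol for each formula without P does not change the degree of the theory. So our lower bounds remain valid if arbitrary formulae without P may be used as atoms in the data.

Call $X$ a *minimal model* of $\Psi$ if $\Psi$ is true of $X$ and false of every proper subset of $X$. Such a sentence plays the role of a tell-tale set in the sense of Angluin [2]. The next lemma is the locking sequence argument of Blum and Blum [3].

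**Lemma 2.4.** *Let an unrestricted learner $M$ learn $X$ from $\Pi_k$-$\mathcal L$-texts. Assume that $M$ is reliable or that $M$ learns $X\setminus\{x\}$ for every $x\in X$. Then $X$ is a minimal model of a positive $\Pi_k$-sentence.*

**Proof.** Call a finite sequence *admissible* if it consists of pauses and positive $\Pi_k$-sentences true of $X$. There is an admissible $\tau$ with $M(\tau\gamma)=M(\tau)$ for all admissible $\gamma$. Otherwise, by alternately forcing a mind change and appending the next true sentence, we would obtain a text for $X$ on which $M$ diverges. The number $M(\tau)$ is an index for $X$.

Let $\Psi$ be the conjunction of $\overline0=\overline0$ and the sentences in $\tau$. If $\Psi$ holds in a proper subset of $X$, then it holds in $Y=X\setminus\{x\}$ for some $x\in X$. In that case $\tau$ followed by a text for $Y$ is again a text for $Y$. All its sentences are true of $X$, so $M$ converges on it to an index for $X$. Then $M$ does not learn $Y$ and is not reliable. ∎

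## 3 Sets That Cannot Be Reliably Learned From $\Pi_k$-Texts

**Definition 3.1.** A *bound* is a function $h:\mathbb N\to\mathbb N$ with $h(n)\ge n$ for all $n$. A set $X$ *has $h$-gaps* if $X\cap[n,h(n)]=\emptyset$ for infinitely many $n$. It is *$h$-oscillating* if both $X$ and its complement have $h$-gaps.

At the first level, gaps alone are an obstacle.

**Theorem 3.2.** *For every language $\mathcal L$ there is a bound $h\le_T\mathrm{Th}(\mathcal L)$ such that no infinite set with $h$-gaps is a minimal model of a positive $\Pi_1$-sentence.*

**Proof.** Given $n$, consider all positive $\Pi_1$-sentences $\Psi$ with code at most $n$ and all $F\subseteq[0,n)$. The theory decides $\Psi[F]$. If $\Psi[F]$ is false, the theory also finds a counterexample, together with the values there of all terms $t$ such that $\mathrm Pt$ occurs in $\Psi$. Let $h(n)$ be the maximum of $n$ and all these values.

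Now let $X$ be an infinite set with $h$-gaps that satisfies $\Psi$. Choose $n$ above the code of $\Psi$ with $X\cap[n,h(n)]=\emptyset$, and let $F=X\cap[0,n)$. The sets $F$ and $X$ agree on $[0,h(n)]$. If $\Psi[F]$ were false, the selected counterexample would therefore refute $\Psi[X]$. So $\Psi$ holds in the proper subset $F$. ∎

The next theorem covers all levels at once. The usual definition of forcing quantifies over all finite extensions of a string, which a weak language cannot do. For positive formulae, it is enough to consider extensions by a run of zeros followed by a run of ones.

**Theorem 3.3.** *For every ordered language $\mathcal L$ there is a bound $h\le_T\mathrm{Th}(\mathcal L)$ such that no $h$-oscillating set is a minimal model of a positive sentence.*

**Proof.** For binary strings $\sigma$ and positive sentences $\Phi$, define $\sigma\Vdash\Phi$ by induction on $\Phi$.

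- An atomic sentence without P is forced iff it is true.
- $\sigma\Vdash\mathrm Pt$ iff the value $m$ of $t$ satisfies $m<|\sigma|$ and $\sigma(m)=1$.
- A conjunction is forced iff both parts are, and a disjunction iff at least one part is.
- $\sigma\Vdash\exists y\,\Theta(y)$ iff $\sigma\Vdash\Theta(\overline m)$ for some $m$.
- $\sigma\Vdash\forall y\,\Theta(y)$ iff for all $m$ and $a$ there is $b$ with $\sigma0^a1^b\Vdash\Theta(\overline m)$.

*Claim 1.* Let $|\sigma|\le|\tau|$ and $\sigma(x)\le\tau(x)$ for all $x<|\sigma|$. If $\sigma\Vdash\Phi$, then $\tau\Vdash\Phi$.

In the induction on $\Phi$, only the case $\Phi=\forall y\,\Theta(y)$ needs an argument. Given $m$ and $a$, choose $b$ such that $\sigma0^{|\tau|-|\sigma|+a}1^b$ forces $\Theta(\overline m)$. This string has the same length as $\tau0^a1^b$ and lies bitwise below it. So $\tau0^a1^b$ forces $\Theta(\overline m)$ by the induction hypothesis.

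Say that $\sigma$ *excludes* $\Phi$ if no string $\sigma1^b$ forces $\Phi$. By Claim 1, in this case no prefix and no extension of $\sigma$ forces $\Phi$. In particular, all extensions of $\sigma$ exclude $\Phi$.

*Claim 2.* The relations "$\sigma$ forces $\Phi$" and "$\sigma$ excludes $\Phi$" are computable in $\mathrm{Th}(\mathcal L)$.

For each positive formula $\Phi(\vec x)$ we compute a formula $\Phi^*(\vec x,u)$, which may contain P, such that for all sets $A$ and all numbers $\vec m,n$,
$$\Phi^*(\vec m,n)[A]\quad\Longleftrightarrow\quad A{\upharpoonright}n\Vdash\Phi(\vec m).\tag{1}$$
Atoms without P remain unchanged, and $(\mathrm Pt)^*$ is $t<u\wedge\mathrm Pt$. The translation commutes with $\wedge$, $\vee$ and $\exists$. Finally, let
$$(\forall y\,\Theta)^*\equiv(\forall y)(\forall v\ge u)(\exists w\ge v)\,[\Xi].$$
Here $\Xi$ results from $\Theta^*(\vec x,y,w)$, after renaming bound variables, by replacing each atom $\mathrm Pt$ with
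$$(t<u\wedge\mathrm Pt)\vee v\le t.$$
This replacement evaluates $\Theta^*$ in the set $(A\cap[0,u))\cup[v,\infty)$. The first $w$ bits of that set are $(A{\upharpoonright}u)0^{v-u}1^{w-v}$, so (1) follows by induction.

Now let $A$ have characteristic sequence $\sigma1^\infty$. Then $\sigma$ forces $\Phi$ iff $\Phi^*(|\sigma|)[A]$ holds, and $\sigma$ excludes $\Phi$ iff $\Phi^*(u)[A]$ fails for all $u\ge|\sigma|$. Since $A$ is cofinite, P can be eliminated from both statements with the help of numerals. This proves Claim 2.

By Claim 2, the theory can compute from $n$ a number $d(n)$ with the following two properties, for all $\sigma$ of length $n$ and all positive sentences $\Phi$ with code at most $n$.

(I) If $\sigma$ does not exclude $\Phi$, then $\sigma1^{d(n)}$ forces $\Phi$.

(II) If $\Phi=\forall y\,\Theta(y)$ and $\sigma$ does not force $\Phi$, then $\sigma0^{d(n)}$ excludes $\Theta(\overline m)$ for some $m$.

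Indeed, there are finitely many instances, and the theory decides the hypothesis of each. If the hypothesis holds, a suitable exponent exists by definition and can be found by search. Larger exponents remain suitable, so we take the maximum. Let $h(n)=n+d(n)$.

*Claim 3.* If $X$ is $h$-oscillating, then a positive sentence is true of $X$ iff some prefix of $X$ forces it.

We use induction on the sentence. Atoms, disjunctions and existential quantifiers are immediate, and conjunctions follow from Claim 1. Let $\Phi=\forall y\,\Theta(y)$.

Suppose that a prefix $\sigma$ of $X$ forces $\Phi$, and fix $m$. Choose $n$ above $|\sigma|$ and above the code of $\Theta(\overline m)$ such that $[n,h(n)]\subseteq X$. Then $X{\upharpoonright}n$ forces $\Phi$, so it does not exclude $\Theta(\overline m)$. By (I), the prefix $(X{\upharpoonright}n)1^{d(n)}$ of $X$ forces $\Theta(\overline m)$. Hence $\Theta(\overline m)[X]$ holds. As $m$ was arbitrary, $\Phi[X]$ holds.

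Suppose next that no prefix of $X$ forces $\Phi$. Choose $n$ above the code of $\Phi$ such that $X\cap[n,h(n)]=\emptyset$. By (II), the prefix $(X{\upharpoonright}n)0^{d(n)}$ of $X$ excludes some $\Theta(\overline m)$. So no prefix of $X$ forces $\Theta(\overline m)$. Hence $\Theta(\overline m)[X]$ and $\Phi[X]$ are false. This proves Claim 3.

Finally, let a positive sentence $\Psi$ be true of an $h$-oscillating set $X$. Some prefix $\sigma$ of $X$ forces $\Psi$. Choose $x\in X$ with $x\ge|\sigma|$. The set $X\setminus\{x\}$ is $h$-oscillating and has the prefix $\sigma$, so it satisfies $\Psi$ by Claim 3. ∎

Every countable class that is axiomatizable by a sentence with successor and order is reliably learnable from $\Pi_1$-texts [20, Theorem 6.4]. Once addition is available, this fails at every level, even for a single computable set.

**Corollary 3.4.** *In the language of Presburger arithmetic, there is a sentence true of exactly one set $X$ such that $X$ is computable, but no reliable unrestricted learner learns $X$ from $\Pi_k$-texts for any $1\le k\le\omega$.*

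**Proof.** Presburger arithmetic is decidable, so the bound $h$ from Theorem 3.3 is computable. By concatenating long runs of zeros, long runs of ones and all binary words, we obtain a computable $h$-oscillating set $X$ whose characteristic sequence contains every binary word. Lemma 2.4 and Theorem 3.3 give the assertion on learning.

Every finite set has the form $\{x<l:a+x\in X\}$. So with P denoting $X$, we can quantify over finite sets. This allows us to define the squares, through finite sets that begin with $0,1$ and whose successive differences increase by 2. From the squares one defines multiplication by Putnam's method, see [20, Remark 5.4]. Let $\mu$ be the resulting formula.

The required sentence makes two assertions. First, $\mu$ defines a function satisfying the recursion equations of multiplication. Second, P is the set given by a fixed arithmetical definition of $X$, with $\mu$ used for multiplication. ∎

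## 4 Layered Languages

All our upper bounds use the same symbols: order, the successor s, the numerals, and three unary functions.

**Definition 4.1.** A *layering* divides $\mathbb N$ into consecutive finite intervals called *rows*. Row 0 is $\{0\}$. For $t\ge1$, row $t$ is divided into consecutive intervals $B(t,y)$, called *blocks*. There is one block for each element $y$ of the earlier rows, and the blocks appear in the order of these elements. Each block in row $t$ has at least $2t+2$ elements. One of them, the *flag*, is distinguished, and it has $t$ or $t+1$ predecessors in its block.

For $x\in B(t,y)$, let $g(x)=y$, let $f(x)$ be the flag of this block, and let $\ell(x)$ be its last element. Let $g(0)=f(0)=\ell(0)=0$. The associated *layered language* has the symbols $<,\mathrm s,g,f,\ell$, besides equality, P and the numerals. The layering is *$D$-computable* if $g$, $f$ and $\ell$ are.

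The lengths of the blocks can be chosen freely above the stated minimum. The next proof rests on the fact that a given sentence depends on only finitely many of these choices. Shortening long intervals in this way goes back to the contraction method of Elgot and Rabin [5].

**Theorem 4.2.** *The language $\mathcal L$ of a $D$-computable layering satisfies $\mathrm{Th}(\mathcal L)\le_TD$.*

**Proof.** Given a sentence without P, rewrite it using only equality, $<$ and the graphs of $g,f,\ell$. Let $q$ be the quantifier rank of the result, and let $T=2^q+1$. Let $\mathbf N$ be the given structure.

Build a second structure $\mathbf N'$ with the same rows $0,\dots,T-1$. Each later row again has one block $B'(t,y)$ for each element $y$ of the earlier rows. However, each such block has exactly $2T+1$ elements, with the flag in the middle. The functions $g,f,\ell$ are defined as before.

*Claim 1.* The structures $\mathbf N$ and $\mathbf N'$ agree on all sentences of quantifier rank $q$.

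Regard a block as a linear order with its flag and last element named. In either structure, a block in a row $t\ge T$ has at least $2^q$ elements before the flag and at least $2^q$ elements strictly between the two named ones. The duplicator wins the $q$-round Ehrenfeucht–Fraïssé game on any two finite linear orders of size at least $2^q$ [17, Chapter 3]. Hence the duplicator wins this game on any two such blocks.

In the game on $\mathbf N$ and $\mathbf N'$, the duplicator maintains a finite partial injection $\pi$ that contains all pairs played. After $j$ rounds it has the following properties.

(I) The map $\pi$ includes the identity on the rows below $T$ and preserves row numbers.

(II) Its domain is closed under $g,f,\ell$, and $\pi$ commutes with these functions.

(III) Suppose that a block $B(t,y)$ with $t\ge T$ meets the domain. Then the restriction of $\pi$ to this block is a position in the game on $B(t,y)$ and $B'(t,\pi(y))$ from which the duplicator wins $q-j$ further rounds.

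By (I), (II) and injectivity, for $x,y$ in the domain we have $x\in B(t,y)$ iff $\pi(x)\in B'(t,\pi(y))$. So the conditions are symmetric in the two structures. Initially, $\pi$ is the identity on the rows below $T$.

Suppose that the spoiler picks $x_0$, say in $\mathbf N$. Put $x_{i+1}=g(x_i)$, and let $n$ be least such that $x_n$ is in the domain. We define $\pi(x_i)$ for $i=n-1,\dots,0$ in turn.

The element $x_i$ lies in a block $B=B(t,x_{i+1})$ with $t\ge T$. The element $\pi(x_{i+1})$ is already defined and lies in a row before $t$, so the block $B'=B'(t,\pi(x_{i+1}))$ exists. If $B$ does not yet meet the domain, then $B'$ does not meet the range, and we first match their flags and their last elements. Then one round of the game on $B$ and $B'$ determines $\pi(x_i)$. The elements $x_i$ lie in different rows, so at most one round is used in any block. Thus (I) to (III) are preserved.

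In both structures, elements are ordered first by their rows, then by their values under $g$, and then by their positions in the block. Induction on the rows shows that $\pi$ preserves the order. By (II) and injectivity, it is a partial isomorphism. This proves Claim 1.

*Claim 2.* The theory of $\mathbf N'$ is decidable, uniformly in $T$ and the rows below $T$.

We present $\mathbf N'$ by finite automata. Each element $u$ of a row below $T$ is coded by a letter of its own. For $x$ in a row $t\ge T$, follow the sequence $x,g(x),g(g(x)),\dots$ until it reaches an element $u$ of a row below $T$. Code $x$ by the word $u\,w_T\cdots w_t$. Here $w_j$ is a blank if the sequence skips row $j$. Otherwise, $w_j\in\{0,\dots,2T\}$ is the position within its block of the member of the sequence in row $j$.

Every word of this form with a non-blank last letter codes exactly one element. On words of length at least two, $g$ deletes the last letter and then all trailing blanks, while $f$ and $\ell$ replace the last letter by $T$ and $2T$, respectively. On one-letter words, these functions are given by finite tables.

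The order is obtained by unfolding its description above. If two words have different sets of non-blank positions, the larger word is the one that is non-blank at the last position where these sets differ. Otherwise the words are compared lexicographically.

All these relations are recognized by finite automata that read their arguments synchronously. The first-order theory of a structure presented in this way is decidable, uniformly in the automata [14]. This proves Claim 2.

The oracle $D$ computes the rows below $T$. By the two claims, it decides the given sentence. ∎

## 5 Learning From Texts in Layered Languages

The *address* of the block $B(t,x)$ is the pair $(\ell(x)-x,\,g(x))$. It is determined by the block boundaries in the rows before $t$.

Every pair $(i,y)$ is the address of a block in every sufficiently late row. To see this, choose $t\ge i$ such that $y$ lies in a row before $t$. Then $B(t,y)$ contains an $x$ with $\ell(x)-x=i$, and $B(t',x)$ has address $(i,y)$ for all $t'>t$.

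For each $i$, the formula
$$\mathrm{Ad}_i(z,y)\equiv\ \overline0<z\ \wedge\ \mathrm s^i(g(z))=\ell(g(z))\ \wedge\ g(g(z))=y$$
says that $z$ lies in a block with address $(i,y)$. Since the order is total, its negation is equivalent to a positive quantifier-free formula. We write $\neg\mathrm{Ad}_i$ for that formula.

**Lemma 5.1.** *Let $C_0,C_1,\dots$ and $E_0,E_1,\dots$ be uniformly $D$-computable, and let every $C_i$ be infinite. Then there is a $D$-computable layering with the following properties.*

(a) *A block in row $t$ with address $(e,y)$ has an odd flag iff $y$ is enumerated into $W_e$ within $t$ steps.*

(b) *If $y$ is odd, then every block with address $(i,y)$ has its last element in $C_i$.*

(c) *If $y$ is even and $E_i$ is infinite, then some block with address $(i,y)$ has its last element in $E_i$.*

**Proof.** Each block has two adjacent positions available for its flag. So (a) can be arranged once the boundaries are fixed. The difficulty with (c) is that we cannot wait for an element of $E_i$, because this set may be finite. We look ahead instead, as in constructions of weakly generic sets from hyperimmune oracles [16].

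At stage $m\ge1$ we decide whether the current block ends with $m$. A *state at stage $m$* is a choice of block endings below $m$ in which all completed blocks have the required length. It determines the row and address of the block containing $m$.

The *default rule* ends a block with address $(i,y)$ at the next element of $C_i$ at which the block has the required length. From any state, this rule produces infinitely many rows, and hence blocks with every address.

List all pairs with even second component as $(i_0,y_0),(i_1,y_1),\dots$. There are finitely many states at each stage. So there is a strictly increasing $D$-computable function $N$ with the following property. From every state at stage $m$ and for every $j\le m$, the default rule produces a block with address $(i_j,y_j)$ that begins after $m$ and ends before $N(m)$.

Given the actual state at stage $m$, some $j\le m$ and some $z\ge N(m)$, the *plan for $j$ with target $z$* is as follows. Use the default rule until the first block with address $(i_j,y_j)$ that begins after $m$ is reached, and end that block at $z$. The block then has the required length.

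*Algorithm.* At stage $m$, a number $j\le m$ *calls* if no plan for $j$ has been completed and $E_{i_j}$ meets $[N(m),N(m+1))$.

Consider the least $j$ that calls, if there is one. If no plan is running, or if the running plan is for a larger number, then discard any running plan and start a plan for $j$. Its target is the least element of $E_{i_j}\cap[N(m),N(m+1))$.

Then decide about $m$ according to the running plan, or by the default rule if no plan is running.

*Verification.* The construction is computable in $D$. Suppose that some block never ends. Then no plan is completed after this block begins. A running plan can only be replaced by a plan for a smaller number, so if any plan ran from then on, some plan would be completed. Hence the default rule is used from then on. It ends the block, since each $C_i$ is infinite. This contradiction shows that we obtain a layering.

Blocks whose address has an odd second component are ended only by the default rule. This gives (b).

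We show by induction that only finitely many plans for $j$ are started, and that one is completed if $E_{i_j}$ is infinite. By the induction hypothesis, from some stage on no plan for a smaller number runs. If $j$ calls after that stage, then a plan for $j$ is already running or is started. This plan is completed, and $j$ never calls afterwards. If $E_{i_j}$ is infinite, it meets infinitely many of the intervals $[N(m),N(m+1))$. So $j$ does call after that stage, unless a plan for it is completed first. This gives (c). ∎

The following theorem supplies all our upper bounds. Its learner checks a definition of the even numbers by combining one covering sentence with the absence of wrong instances. Periodic sets are checked in the same manner in [20, Section 6].

**Theorem 5.2.** *Let $C_0,C_1,\dots$ and $E_0,E_1,\dots$ be uniformly $D$-computable, with every $C_i$ infinite. Then there is an ordered language $\mathcal L$ with $\mathrm{Th}(\mathcal L)\le_TD$ for which the following hold.*

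(a) *Some reliable learner learns from $\Pi_1$-$\mathcal L$-texts all finite sets, all cofinite sets, and all recursively enumerable $X$ such that for some $i$,*
$$E_i\text{ is infinite},\qquad C_i\subseteq X,\qquad E_i\cap X=\emptyset.\tag{2}$$

(b) *For $2\le k\le\omega$, some reliable learner learns from $\Pi_k$-$\mathcal L$-texts all these sets, and also all recursively enumerable $X$ such that for some $i$,*
$$E_i\text{ is infinite},\qquad E_i\subseteq X,\qquad C_i\cap X=\emptyset.\tag{3}$$

**Proof.** Let $\mathcal L$ be the language of the layering from Lemma 5.1. Theorem 4.2 bounds its theory. Consider the positive formulae
$$\alpha_i(y)\equiv(\forall z)\,[\neg\mathrm{Ad}_i(z,\mathrm sy)\vee\mathrm P\ell(z)],\qquad
\beta_i(y)\equiv(\exists z)\,[\mathrm{Ad}_i(z,y)\wedge\mathrm P\ell(z)].$$
We apply parts (b) and (c) of Lemma 5.1. If $X$ satisfies (2), then all blocks with address $(i,y+1)$ end in $X$ iff $y+1$ is odd. So $\alpha_i$ defines the even numbers when P denotes $X$. If $X$ satisfies (3), then some block with address $(i,y)$ ends in $X$ iff $y$ is even. So in that case $\beta_i$ defines the even numbers.

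For each $\theta$ among these formulae and each $e$, let
$$\nu_{e,\theta}(y)\equiv(\forall z)\,[\neg\mathrm{Ad}_e(z,y)\vee\theta(f(z))].$$
Whenever $\theta$ defines the even numbers, $\nu_{e,\theta}$ defines the complement of $W_e$, by Lemma 5.1(a).

A *test* consists of an index, finitely many *required* sentences, and a decidable set of *forbidden* sentences. A set *passes* the test if it satisfies all required sentences and no forbidden one. The test for $e$ and $\theta$ has index $e$. It requires
$$(\forall y)\,[\theta(y)\vee\theta(\mathrm sy)]\qquad\text{and}\qquad(\forall y)\,[\mathrm Py\vee\nu_{e,\theta}(y)],\tag{4}$$
and it forbids
$$\theta(\overline n)\ \text{ for odd }n\qquad\text{and}\qquad\mathrm P\overline n\wedge\nu_{e,\theta}(\overline n)\ \text{ for all }n.\tag{5}$$

The first conditions in (4) and (5) together say that $\theta$ defines the even numbers. Given this, the second conditions say that $W_e\subseteq X$ and $X\subseteq W_e$. So $X$ passes this test iff $X=W_e$ and $\theta$ defines the even numbers when P denotes $X$. All the sentences are positive. They are $\Pi_1$ if $\theta=\alpha_i$, and $\Pi_2$ if $\theta=\beta_i$.

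For each finite set $F$ we add two more tests. The first has an index for $F$, requires $\mathrm P\overline n$ for $n\in F$, and forbids $\mathrm P\overline n$ for $n\notin F$. The second has an index for $\mathbb N\setminus F$, requires $(\forall y)[\mathrm Py\vee\bigvee_{n\in F}y=\overline n]$, and forbids $\mathrm P\overline n$ for $n\in F$.

List all tests effectively, omitting for (a) those that use a formula $\beta_i$. By padding, give different tests different indices. Each set named in the theorem passes a test in the respective list. If a set passes a test, then the index of that test is correct for the set.

*Algorithm.* On an input of length $n$, a test *qualifies* if all its required sentences and none of its forbidden sentences have appeared. Output the index of the first qualifying test among the first $n$ tests. If there is none, output a number different from the previous output.

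*Verification.* Fix a text for any set $X$. A test that $X$ passes qualifies from some point on, and any other test qualifies only finitely often. So if $X$ passes some test, the learner converges to the index of the first such test. If $X$ passes no test, the learner does not converge, since convergence would require one test to qualify from some point on. Hence the learner is reliable and learns the stated sets. ∎

The learners just constructed use no oracle and do not depend on $D$. Only the interpretations of $g$, $f$ and $\ell$ do.

## 6 Learning Uniformly Computable Classes

For uniformly computable classes, the obstacles found in Section 3 are the only ones.

**Theorem 6.1.** *Let $\mathcal C$ be a class of recursively enumerable sets that is contained in a uniformly $D$-computable family, and let $1\le k\le\omega$. Then the following conditions are equivalent.*

(a) *For some ordered $\mathcal L$ with $\mathrm{Th}(\mathcal L)\le_TD$, a reliable unrestricted learner learns $\mathcal C$ from $\Pi_k$-$\mathcal L$-texts.*

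(b) *For some ordered $\mathcal L$ with $\mathrm{Th}(\mathcal L)\le_TD$, a reliable computable learner does so.*

(c) *There is a bound $h\le_TD$ such that, in case $k=1$, no infinite member of $\mathcal C$ has $h$-gaps and, in case $k\ge2$, no member of $\mathcal C$ is $h$-oscillating.*

**Proof.** Clearly (b) implies (a). By Lemma 2.4 and Theorems 3.2 and 3.3, (a) implies (c).

Assume (c), and let $A_0,A_1,\dots$ be the given family. Let $i$ code a triple $(e,v,n)$ with $v\in\{0,1\}$. Put
$$E_i=\{x:A_e(x)\ne v\}.$$
Divide $[n,\infty)$ into consecutive intervals of the form $[m,h(m)]$. Let $C_i$ contain one element of each interval: the least $x$ with $A_e(x)=v$ if there is one, and $m$ otherwise. These sequences satisfy the hypotheses of Theorem 5.2.

Let $X=A_e\in\mathcal C$ be neither finite nor cofinite. If $X$ does not have $h$-gaps, then (2) holds for $v=1$ and sufficiently large $n$. If the complement of $X$ does not have $h$-gaps, then (3) holds for $v=0$ and sufficiently large $n$. For $k=1$ the first case applies, and for $k\ge2$ at least one case applies. So Theorem 5.2 gives (b). ∎

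**Corollary 6.2.**

(a) *There is a decidable ordered language in which the class of all context-free sets is reliably learnable from $\Pi_1$-texts.*

(b) *There is an ordered language with $\mathrm K$-computable theory in which the class of all recursively enumerable sets is reliably learnable from $\Pi_1$-texts.*

**Proof.** The context-free sets form a uniformly computable family. By the pumping lemma, the lengths of the words in an infinite context-free set $X$ include an infinite arithmetic progression. So there is a constant $c$ such that $X$ meets $[n,cn]$ for almost all $n$. Hence Theorem 6.1 applies with $D=\emptyset$ and $h(n)=n^2$.

The sets $W_e$ are uniformly K-computable. With oracle K we can compute $h(n)\ge n$ such that for each $e\le n$, if $W_e$ meets $[n,\infty)$, then it meets $[n,h(n)]$. No infinite $W_e$ has $h$-gaps, so Theorem 6.1 applies with $D=\mathrm K$. ∎

## 7 Learning All Computable Sets

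An oracle $D$ is *high* if $\emptyset''\le_TD'$. A set $R$ *splits* $C$ if $C\cap R$ and $C\setminus R$ are both infinite. An infinite set is *cohesive* if no recursively enumerable set splits it, and *r-cohesive* if no computable set splits it. Finally, $D'$ has *PA degree relative to* K if every $\{0,1\}$-valued partial K-computable function has a total $\{0,1\}$-valued $D'$-computable extension.

**Fact 7.1.**

(a) An oracle is high iff it computes a function that eventually dominates each computable function [18].

(b) Every high oracle computes a cohesive set [11].

(c) The degrees of r-cohesive sets are exactly the degrees of cohesive sets. Some cohesive set $C$ satisfies $C''\equiv_T\emptyset''$ and hence is not high [12].

**Lemma 7.2.** *Let $D$ be not high, and let $h\le_TD$ be a nondecreasing bound. Then there is a context-sensitive set $\{p_0<p_1<\cdots\}$ such that $h(p_j+1)<p_{j+1}$ for infinitely many $j$.*

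**Proof.** Let $H(n)=h(n+1)$. By Fact 7.1(a), there is an increasing computable $F$ with $F(n)>H(H(n))$ for infinitely many $n$.

Fix a letter $a$, and let $p_j$ be the number of the word $a^{l_j}$. Here $l_0=1$, and $l_{j+1}$ is the maximum of $l_j+1$, of $F(p_j)$, and of the space used by a fixed machine to compute $F(p_j)$ from $a^{l_j}$. Then $p_{j+1}\ge l_{j+1}\ge F(p_j)$.

To decide whether $a^l$ is one of these words, compute $l_0,l_1,\dots$ and stop as soon as a value or the space used by the machine exceeds $l$. This takes linear space, so the set is context-sensitive [15].

Suppose that $F(n)>H(H(n))$ and $p_j\le n<p_{j+1}$. If $H(n)<p_{j+1}$, then $H(p_j)<p_{j+1}$. Otherwise,
$$H(p_{j+1})\le H(H(n))<F(n)\le F(p_{j+1})\le p_{j+2}.$$
So the required inequality holds for $j$ or for $j+1$. There are arbitrarily large such $n$, and the lemma follows. ∎

We can now prove the main result.

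**Theorem 7.3.** *Let $\mathcal C$ be the class of all context-free, of all context-sensitive, or of all computable sets. For every oracle $D$ and $1\le k\le\omega$, the following conditions are equivalent.*

(a) *For some ordered $\mathcal L$ with $\mathrm{Th}(\mathcal L)\le_TD$, an unrestricted learner, not necessarily reliable, learns $\mathcal C$ from $\Pi_k$-$\mathcal L$-texts.*

(b) *For some ordered $\mathcal L$ with $\mathrm{Th}(\mathcal L)\le_TD$, a reliable computable learner learns $\mathcal C$ from $\Pi_k$-$\mathcal L$-texts.*

(c) *The oracle $D$ satisfies the applicable condition below.*

- *For the context-free sets there is no condition.*
- *For the other two classes and $k=1$, $D$ is high.*
- *For the computable sets and $k\ge2$, $D$ computes a cohesive set.*
- *For the context-sensitive sets and $k\ge2$, $D'$ has PA degree relative to $\mathrm K$.*

**Proof.** Clearly (b) implies (a). Corollary 6.2(a) settles the context-free case, since a learner can treat sentences of higher levels as pauses.

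The other two classes are closed under deleting an element. So under (a), Lemma 2.4 and Theorems 3.2 and 3.3 give a bound $h\le_TD$ such that
$$\begin{aligned}&\text{for }k=1,&&\text{no infinite member of }\mathcal C\text{ has }h\text{-gaps};\\&\text{for }k\ge2,&&\text{no member of }\mathcal C\text{ is }h\text{-oscillating}.\end{aligned}\tag{6}$$
Increasing $h$ preserves (6), so we may take $h$ nondecreasing. In each case, we show that (6) implies (c) and that (c) implies (b).

**The first level.** If $D$ is not high, then the set from Lemma 7.2 is an infinite context-sensitive set with $h$-gaps. This contradicts (6).

Conversely, let $D$ be high, and let the bound $h\le_TD$ eventually dominate each computable function. No infinite computable set has $h$-gaps. Moreover, every computable set is a finite variant of one of the sets
$$\{x:\varphi_e(x)\text{ converges to }1\text{ within }h(x)\text{ steps}\}.$$
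These sets and their finite variants form a uniformly $D$-computable family. So Theorem 6.1 gives (b).

**The computable sets for $k\ge2$.** Assume (6). If $D$ is high, it computes a cohesive set by Fact 7.1(b). Otherwise take $p_0<p_1<\cdots$ from Lemma 7.2. The set
$$G=\{j:h(p_j+1)<p_{j+1}\}$$
is infinite and $D$-computable. If a computable set $R$ split $G$, then $\bigcup_{j\in R}(p_j,p_{j+1}]$ would be a computable $h$-oscillating set. So $G$ is r-cohesive, and $D$ computes a cohesive set by Fact 7.1(c).

Conversely, let $C\le_TD$ be cohesive. Here we apply Theorem 5.2 directly. Let $H(n)$ be the least element of $C$ that is at least $n$.

For every computable function $F$, we have $H(n)\ge F(n)$ for infinitely many $n$. Otherwise, after a finite change of $F$, we would have $n\le H(n)<F(n)$ for all $n$. With $n_0=0$ and $n_{j+1}=F(n_j)$, every interval $[n_j,n_{j+1})$ would then meet $C$. The union of those intervals with even $j$ would be a computable set that splits $C$.

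For $i$ coding a triple $(e,v,n)$ with $v\in\{0,1\}$, let
$$C_i=C\setminus[0,n),\qquad E_i=\{x:\varphi_e(x)\text{ converges to }1-v\text{ within }H(x)\text{ steps}\}.$$
Both sequences are uniformly $D$-computable, and each $C_i$ is infinite.

Let $X$ be computable and neither finite nor cofinite, with characteristic function $\varphi_e$. Since $X$ does not split $C$, there are $v$ and $n$ such that $X(x)=v$ for all $x\in C\setminus[0,n)$. For the corresponding $i$, the characteristic function of $X$ has value $v$ on $C_i$ and value $1-v$ on $E_i$.

It remains to show that $E_i$ is infinite. Let $x_m$ be the least $x\ge m$ with $X(x)=1-v$, and let $F(m)$ be the running time of $\varphi_e(x_m)$. The function $F$ is computable. So for infinitely many $m$ we have
$$H(x_m)\ge H(m)\ge F(m),$$
and hence $x_m\in E_i$. Thus $X$ satisfies (2) or (3), and Theorem 5.2(b) gives (b).

**The context-sensitive sets for $k\ge2$.** This part adapts the argument by which Jockusch and Stephan [12] characterize cohesiveness for primitive recursive sets.

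Assume (6), and let $\psi$ be a $\{0,1\}$-valued partial K-computable function. Choose a total computable $\{0,1\}$-valued function $a$ such that $\lim_s a(e,s)=\psi(e)$ whenever $\psi(e)$ is defined. Given a word $w$, run the computations of $a(e,0),a(e,1),\dots$ in turn, for $|w|$ steps in total. Put $w$ into $A_e$ iff at least one value is obtained and the last one is 1.

The sets $A_e$ are uniformly computable, and each is decidable in linear space and hence context-sensitive. If $\psi(e)=0$, then $A_e$ is finite. If $\psi(e)=1$, then $A_e$ is cofinite.

By (6), for each $e$ there are $v\in\{0,1\}$ and $n$ with
$$(\forall m\ge n)(\exists x\in[m,h(m)])\,[A_e(x)=v].$$
The oracle $D'$ can find such a pair. If $\psi(e)$ is defined, then $v=\psi(e)$. So $D'$ computes a total $\{0,1\}$-valued extension of $\psi$.

Conversely, let $D'$ have PA degree relative to K. Let $A_0,A_1,\dots$ now be a uniformly computable list of all context-sensitive sets. With oracle K, search for $v$ and $n$ such that $A_e(x)=v$ for all $x\ge n$, and let $\psi(e)=v$ if they are found. Let $u\le_TD'$ be a total $\{0,1\}$-valued extension of $\psi$. For each $e$, there are infinitely many $x$ with $A_e(x)=u(e)$.

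By the limit lemma, $u(e)=\lim_x u_x(e)$ for some $D$-computable approximation. Hence
$$h(n)=\max_{e\le n}\ \min\{x\ge n:A_e(x)=u_x(e)\}$$
is a total $D$-computable bound. For each $e$ and almost all $n$, the interval $[n,h(n)]$ contains an $x$ with $A_e(x)=u(e)$. So no $A_e$ is $h$-oscillating, and Theorem 6.1 gives (b). ∎

**Corollary 7.4.**

(a) *In a decidable ordered language, no unrestricted learner learns all context-sensitive sets, even from $\Pi_\omega$-texts.*

(b) *There is an ordered language whose theory is not high and in which a reliable computable learner learns all computable sets from $\Pi_2$-texts. In this language, no unrestricted learner learns all computable sets from $\Pi_1$-texts.*

**Proof.** By diagonalization, K does not have PA degree relative to itself. So (a) is Theorem 7.3 with $D=\emptyset$. For (b), apply Theorem 7.3 with $k=2$ and with $k=1$ to a cohesive set that is not high. ∎

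**Remark 7.5.** Three questions are left open. First, for the class of all recursively enumerable sets, the conditions of Theorem 7.3 for the computable sets are necessary and $\mathrm K\le_TD$ is sufficient, but we have no exact condition. Second, Theorem 3.3 uses the order, and we do not know whether Corollary 7.4(a) holds for all decidable languages. Third, layered languages have no symbol for addition, so the exact conditions may change if addition is required.
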